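\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\dist}{\mathrm{dist}}

\title{How many expert pairs are needed to learn a matching,\\ and what are the unpaired units worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert matches $n$ control units to $n$ treated units using an unknown linear index of $p$ covariates. An analyst sees $\ell$ of the pairs and sees the other units unpaired, except for $k$ in each arm that are lost. The analyst must reproduce the expert's matching on a new data set of the same size. For Gaussian covariates we determine how many pairs this takes.

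If the expert uses optimal matching, the threshold is
\[
\ell^*=p+\sqrt{pk/\log(2+k/p)}.
\]
When $\ell/\ell^*\to0$, the worst-case matching accuracy of every procedure tends to zero. When $\ell/\ell^*\to\infty$ and $p\le n^{1/4}$, a new polynomial-time procedure has accuracy tending to one. Thus the unpaired units, which alone carry no information about the index, reduce the order of the labeling cost from $\sqrt{np/\log n}$ to $p$. Losing any fixed fraction of them cancels this gain up to a constant factor. If the expert matches greedily, the threshold is $p$, with or without unpaired units.

\medskip
\noindent\emph{Keywords:} matching, semi-supervised learning, covariate importance, label complexity, inverse optimal transport, minimax lower bound.
\end{abstract}

\section{Introduction}

In policy evaluation, treated and control units are often paired by experts who know which covariates matter. Their time is expensive. It is therefore attractive to record a few of their pairs, learn the rule behind them, and leave the remaining pairs to an algorithm.

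\citet{ZSH} proposed such a method, the Priority-Aware one-to-one Matching Algorithm (PAMA). It learns a covariate importance vector $\beta$ in the score
\[
S_\beta(x,y)=\{\beta^T(x-y)\}^2
\]
from expert pairs, and updates $\beta$ by imputing pairs among the unpaired units. They evaluate the method by its \emph{matching accuracy}, the fraction of the expert's pairs that it recovers. Their theorem concerns a different quantity, the distance between the weights fitted to a subsample of pairs and those fitted to all pairs. They leave the analysis of matching error open, and they find empirically that unpaired units help in some settings more than in others. Two basic questions remain. How many expert pairs does accurate matching require? How many of them can be replaced by unpaired units?

We answer both questions for this score under a Gaussian design, for optimal and for greedy matching. In each case we locate the number of pairs at which the best achievable accuracy passes from zero to one. The upper and lower bounds agree in order, including the logarithmic factor.

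For optimal matching, the threshold does not depend on how many unpaired units the analyst has. It depends on how many the analyst is \emph{missing}. With a complete pool and fixed $p$, any diverging number of expert pairs suffices, however large the pool. With one percent of the pool lost, order $\sqrt{n/\log n}$ pairs are necessary, just as if there were no unpaired units. The procedure that attains the threshold uses the unpaired units to compute ranks and imputes no pairs during training.

Section 2 explains the mechanism and Section 3 reviews earlier work. Section 4 gives the model, the algorithm and the theorems. Section 5 draws consequences for study design, and Section 6 discusses limitations. All proofs are in the Appendix.

\section{Motivating Examples}

In the school reopening study of \citet{ZSH}, experts formed 51 pairs from 229 counties described by 13 variables. It is natural to ask whether the other counties can stand in for further expert work. The following heuristic shows how unpaired units can do so.

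Suppose an expert minimizes the total score over all matchings of 1000 controls to 1000 treated units. The solution pairs units of equal rank in the \emph{index} $\beta^Tx$. If a labeled control is 412th among the controls, its partner must be 412th among the treated. Changing $\beta$ by a small angle $\theta$ moves typical ranks by about $n\theta$. An analyst who holds the whole pool can therefore detect an error of order $1/n$ from a single pair. An analyst who holds only that pair knows just that its two indices agree to about $n^{-1/2}$. The difference matters, because the matching itself is scrambled once $\theta$ is much larger than $1/n$.

Now suppose that $k$ units per arm are lost. Ranks become uncertain by about $\sqrt k$. However, two labeled pairs whose indices differ by $\Delta$ have only about $k\Delta$ lost units between them, so the \emph{difference} of their ranks is known more precisely. Adding the precisions $1/(1+k\Delta)$ over the gaps between consecutive labeled pairs suggests an effective number of pairs
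\begin{equation}\label{eq:le}
\ell_e=\frac{\ell\log(1+\kappa)}{\kappa},\qquad \kappa=1+\frac k\ell .
\end{equation}
We will prove that the transition occurs where $\ell_e$ is of order $p$.

\section{Review of Related Methods}

The closest work is that of \citet{ZSH}. We take from it the score, the accuracy criterion, the division into paired, unpaired and task data, and the view of the labeled pairs as a subsample of a fully matched master database. Under their assumptions, with bounded covariance, their eigenvector estimate lies within order $\sqrt{p/\ell}$ of its full-database counterpart. That result gives no lower bound and does not cover the use of unpaired units.

Matching on a scalar index goes back to \citet{Becker}. \citet{DGS} survey estimators of index weights, including the rank correlation method of Tervi\"o, and \citet{Fox} develops a maximum score estimator from the inequalities that an optimal assignment satisfies. The wider problem is known as inverse optimal transport. Statistical guarantees are given by \citet{APP} for entropic couplings and by \citet{PPT} for unregularized ones. Both treat independent pairs from a population coupling. Our pairs come from a single finite matching between two samples with the same law, and the target is the individual partner. Methods that combine a few correspondences with unpaired data include those of \citet{LBZ} and \citet{Ros26}. We know of no earlier result that determines the number of pairs needed to recover individual partners in this setting.

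In semi-supervised classification, unlabeled data help by revealing the covariate distribution, and the limits of such help are studied by \citet{BLP} and \citet{Gop}. The gain found here has another source, since our lower bounds hold even when that distribution is known exactly. A unit's partner depends on the other units that were in the pool.

Our algorithm uses three classical devices: smoothing of indicators \citep{Hor}, differencing of neighbors to remove a nuisance function \citep{Yat}, and clipping of residuals \citep{Hub}. The tail bound for greedy matching adapts an argument of \citet{HPPS}.

\section{The Proposed Rank-Calibrated Matching Algorithm (RCM)}

For a unit vector $b$ and two samples of equal size, let $\pi_b$ be the matching produced by one of the following rules. The analyst knows which rule the expert uses.
\begin{itemize}
\item The \emph{optimal} rule \citep{Rosenbaum} minimizes the sum of $S_b$ over the pairs. It pairs units of equal rank in the index.
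\item The \emph{greedy} rule repeatedly removes the control--treated pair with the smallest score. This is the last stage of PAMA, without a score cutoff.
\end{itemize}

\begin{condition}\label{cond}
The training pool consists of $n$ controls and $n$ treated units, all independent $N(0,I_p)$, with $p\ge2$. The expert matches them by $\pi_\beta$ for an unknown unit vector $\beta$. The analyst receives:
\begin{itemize}
\item the \emph{labeled pairs} $(x_i,y_i)$, $1\le i\le\ell$, sampled uniformly without replacement from the expert's pairs;
\item the \emph{unpaired units}, which are the other units of each arm in random order, after $k\le n-\ell$ of them have been deleted uniformly at random, independently in the two arms;
\item a \emph{task set} of $n$ new independent units per arm from the same law.
\end{itemize}
\end{condition}

A procedure is any possibly randomized map from these data to a matching of the task set. Its accuracy $\Acc_\beta$ is the expected fraction of task controls that receive the partner assigned by $\pi_\beta$. The case $k=n-\ell$ is learning from pairs alone. We write $d_i=x_i-y_i$, and $\dist(b,\beta)=\|bb^T-\beta\beta^T\|$ for the sine of the angle between unit vectors. The standard normal density and law are $\phi$ and $\Phi$.

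\subsection{A Pilot from the Paired Observations}

Split the labels into halves $I_1$ and $I_2$. The pilot $b_0$ is a unit eigenvector for the smallest eigenvalue of $\sum_{i\in I_1}d_id_i^T$. It minimizes the within-pair loss of PAMA on the unit sphere.

\subsection{Calibrating with the Unpaired Observations}

In each arm, take the unpaired units as a \emph{reference list} if there are at least $n/2$ of them. Otherwise take the first $\lceil n/2\rceil$ task units. Denote the two lists by $x'_j$ and $y'_j$, $1\le j\le n'$. With $\kappa$ and $\ell_e$ from \eqref{eq:le}, put
\[
M=\min(\ell_e/p,\ \log n)^{1/8},\qquad \tau=M^2\sqrt\kappa/n .
\]
Let $\Psi$ be the distribution function of the uniform law on $[-\frac12,\frac12]$. Define the smoothed rank of a control by
\[
\hat F^c_b(x)=\frac1{n'}\sum_{j=1}^{n'}\Psi\Big(\frac{b^T(x-x'_j)}{\tau}\Big),
\]
and define $\hat F^t_b$ from the $y'_j$ in the same way. The \emph{rank residual} of pair $i$ is
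\[
R_i(b)=\hat F_b^c(x_i)-\hat F^t_b(y_i).
\]

\subsection{Guarding Against Lost Units}

For $i\in I_2$ let $\hat m_i=b_0^T(x_i+y_i)/2$. Form a graph on $I_2$ by joining $i$ and $i'$ when $\hat m_i,\hat m_{i'}\in[-1,1]$ and $|\hat m_i-\hat m_{i'}|\le1/\ell$. Give this edge the weight $a(|\hat m_i-\hat m_{i'}|)$, where
\[
a(\Delta)=\frac1{\kappa\max(\kappa^{-\gamma},\ \ell\Delta)}\le\kappa^{\gamma-1}\le1,\qquad\gamma=\frac1{25}.
\]
Choose a set of disjoint edges of maximum total weight, breaking ties by a fixed rule, and call these edges \emph{contrasts}. For a contrast $j=(i,i')$ with $i<i'$ and weight $a_j$, set
\[
Y_j(b)=\frac{\sqrt{a_j}\,\{R_i(b)-R_{i'}(b)\}}{2\phi(\hat m_i)},\qquad
W_j=\frac{\sqrt{a_j}\,(d_i-d_{i'})}{2}.
\]
Let $W$ have rows $W_j^T$, and let $A=\sum_ja_j$. Let $T_\lambda$ clip each coordinate of a vector to $[-\lambda,\lambda]$.

\begin{algo}[RCM]\label{alg}\
\begin{enumerate}
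\item If $\ell>n^{2/3}$, keep $\lfloor n^{2/3}\rfloor$ labeled pairs, treat the units of the others as lost, and update $\ell$ and $k$.
\item Compute the pilot, the reference lists and the contrasts. Set $b=b_0$. If there are no contrasts, go to step 4.
\item For each scale $\rho=2^{-h}n^{-1/2}\log n$, $h=0,1,\dots$, with $\rho\ge1/(Mn)$:
\begin{enumerate}
\item round each coordinate of $b$ to the nearest multiple of $\rho/(2\sqrt p)$, and normalize to unit length;
\item with $\lambda=M^3\rho$, replace $b$ by $b-A^{-1}W^TT_\lambda Y(b)$, and normalize.
\end{enumerate}
\item Return $\hat\beta=b$ and the optimal matching $\pi_{\hat\beta}$ of the task set.
\end{enumerate}
\end{algo}

The algorithm computes one eigenvector, one maximum-weight matching and $O(\log n)$ explicit updates, and then sorts the task set. It runs in polynomial time.

\subsection{Learning from a Greedy Expert}

For the greedy rule no calibration is needed. We solve the convex program
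\begin{equation}\label{eq:greedy}
\min_{b:\ b^Tb_0=1}\ \sum_{i\in I_2}\sqrt{1+(n\,b^Td_i)^2},
\end{equation}
normalize the solution, and match the task set greedily with it.

\subsection{Asymptotic Properties of the Matching Accuracy}

All limits are as $n\to\infty$, and $p$, $\ell$ and $k$ may depend on $n$. In particular, $p$ and $k$ may stay bounded.

\begin{theorem}[Optimal expert]\label{thm:opt}
Assume Condition \ref{cond} with the optimal rule, and let
\[
\ell^*=p+\sqrt{\frac{pk}{\log(2+k/p)}} .
\]
\begin{enumerate}
\item[(i)] If $\ell/\ell^*\to0$, every procedure satisfies $\inf_\beta\Acc_\beta\to0$.
\item[(ii)] If $\ell/\ell^*\to\infty$ and $p\le n^{1/4}$, RCM satisfies $\inf_\beta\Acc_\beta\to1$. Moreover, $\dist(\hat\beta,\beta)=o_P(1/n)$, and $\pi_{\hat\beta}$ applied to the training pool recovers a fraction $1-o_P(1)$ of the expert's pairs.
\end{enumerate}
\end{theorem}

The threshold is unchanged when the arms are imbalanced in mean and their laws are unknown.

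\begin{corollary}\label{cor}
Let the arms have laws $N(\mu_c,\Sigma)$ and $N(\mu_t,\Sigma)$, with $\mu_c$, $\mu_t$ and $\Sigma\succ0$ unknown. Center each arm and whiten the data, using the sample means and pooled covariance of the last $\lfloor n/2\rfloor$ task units per arm, and then run RCM. If $\ell/\ell^*\to\infty$ and $p\le n^{1/4}$, its accuracy for the optimal rule tends to one uniformly in $(\beta,\mu_c,\mu_t,\Sigma)$.
\end{corollary}

\begin{theorem}[Greedy expert]\label{thm:gr}
Assume Condition \ref{cond} with the greedy rule and any $k$.
\begin{enumerate}
\item[(i)] If $\ell/p\to0$, every procedure satisfies $\inf_\beta\Acc_\beta\to0$.
\item[(ii)] If $\ell/p\to\infty$, the procedure \eqref{eq:greedy}, which ignores the unpaired units, satisfies $\inf_\beta\Acc_\beta\to1$.
\end{enumerate}
\end{theorem}

For a rotation-equivariant procedure $\Acc_\beta$ is constant in $\beta$, so the two impossibility statements then hold at every $\beta$. The proofs are given in the Appendix.

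\section{Application to the Design of Expert-Guided Studies}

Table \ref{tab} collects the thresholds. It has three consequences.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Expert's rule & Unpaired units & Order of expert pairs needed\\
\hline
Optimal & at most $O(p)$ lost & $p$\\
Optimal & $k\gg p$ lost & $\sqrt{pk/\log(k/p)}$\\
Optimal & a fixed positive fraction lost, or none used & $\sqrt{np/\log n}$\\
Greedy & any & $p$\\
\hline
\end{tabular}
\caption{Thresholds for accurate matching when $p\le n^{1/4}$.}\label{tab}
\end{table}

First, consistent weights do not guarantee accurate matching when the task set grows with the pool. Take the optimal rule with $p$ fixed and $\ell=\lfloor n^{0.49}\rfloor$. The pilot is consistent by Lemma \ref{lem:pilot}. Yet every method that learns from the pairs alone, including the initial PAMA estimate, has worst-case accuracy tending to zero.

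Second, the complete list of units that the expert matched should be kept. If one percent of it is lost at random, no self-taught learning scheme or other procedure improves on the order attainable from pairs alone.

Third, the value of unpaired data depends on how the expert works. With the same score and the same covariate law, it is a factor of order $\sqrt{n/(p\log n)}$ for an optimal expert and a bounded factor for a greedy one. Under either rule, order $p$ pairs are necessary even if the goal is only to predict the matching and not to interpret the weights.

\section{Discussion}

We have determined the order of the expert effort needed to learn a matching on a linear index, and how much of it unpaired units can save.

The results have limits. They assume Gaussian covariates with a common covariance, arms of equal size, units lost completely at random, and an expert who follows the rule without error. They concern the master-database setting, in which the expert's rule matches the whole pool, so they do not apply directly to a study with surplus controls such as the county example. The restriction $p\le n^{1/4}$ enters only the upper bound for the optimal rule, and we do not know whether it can be removed. The tuning constants were chosen for the proofs, and we report no simulations. We also do not determine whether the self-taught iteration of PAMA attains the threshold when $k=0$. The main open problem is to find the thresholds for quadratic scores of higher rank, where optimal matching no longer reduces to sorting.

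\appendix
\section{Technical Proofs}

The letters $C$ and $c$ denote positive absolute constants, and $C(Q)$ depends only on $Q$. ``W.h.p.'' means with probability tending to one, uniformly in $\beta$. We use standard Gaussian and empirical-process inequalities as in \citet{Ver}, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, and standard properties of entropy $H$ and mutual information $I$ as in \citet{CT}.

Put $\Pi=I_p-\beta\beta^T$, $s_i=\beta^Tx_i$, $t_i=\beta^Ty_i$ and $e_i=s_i-t_i$. Two facts follow from Condition \ref{cond} and remain true after step 1 of RCM.
\begin{itemize}
\item[(F1)] In each arm \emph{taken separately}, the labeled, unpaired and lost units are independent $N(0,I_p)$. The labeled pairs are a uniform sample of the expert's pairs.
\item[(F2)] The projections under $\Pi$ of all units in both arms are independent $N(0,\Pi)$ and independent of all indices. This holds because the expert uses only the indices.
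\end{itemize}

We also use one calculation twice. Let $b\neq\beta$ be unit vectors with $\|b-\beta\|\le1$. Let $(u,g)$ and $(u',g')$ be the coordinates of $x$ and $x'$ along the orthogonal directions $b+\beta$ and $b-\beta$. For a distribution function $F$, put $f(x,x')=F(b^T(x-x'))-F(\beta^T(x-x'))$. Since $\int|F(z+h)-F(z)|\,dz=|h|$, $\phi\le0.4$ and $\|b+\beta\|/2\ge\sqrt3/2$,
\begin{equation}\label{eq:bis}
\max\Big\{\int|f|\,\phi(u)\,du,\ \int|f|\,\phi(u')\,du'\Big\}\le\|b-\beta\|\,|g-g'| .
\end{equation}

\subsection{Lemmas}

\begin{lemma}\label{lem:tail}
Under the greedy rule, $\PP(|e_1|>u)\le C(nu)^{-1/2}$ for $0<u\le1$.
\end{lemma}

\begin{proof}
Stop the rule when all remaining control--treated index distances exceed $u$. In an interval $J$ of length $u$, all remaining units belong to one arm. No pair already formed straddles a remaining unit, since that unit would have offered a shorter pair. Hence the matched units between the first and last remaining units of $J$ are matched among themselves.

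The number of remaining units in $J$ is therefore at most the largest difference between the counts of the two arms over subintervals of $J$. Its expectation is at most $C\sqrt{n\Phi(J)}$, by DKW conditional on the two binomial counts in $J$. Summing over a partition of the line gives $C\sqrt{n/u}$. Divide by $n$.
\end{proof}

\begin{lemma}[The critical scale is $1/n$]\label{lem:scale}
Consider $n$ independent $N(0,I_p)$ units per arm and a deterministic unit vector $b$. The following hold for both rules.
\begin{enumerate}
\item[(a)] If $n\,\dist(b,\beta)\to\infty$, then $\PP\{\pi_b(1)=\pi_\beta(1)\}\to0$.
\item[(b)] If $n\|b-\beta\|\to0$, then $\pi_b$ and $\pi_\beta$ share a fraction $1-o_P(1)$ of their pairs.
\end{enumerate}
For the optimal rule with $p\le n$, (b) also holds for data-dependent $b$ with $n\|b-\beta\|=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\theta$ be the angle between $b$ and $\beta$.

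\emph{Optimal rule, (a).} Write $b^Tx_1=s_1\cos\theta+g\sin\theta$, and condition on everything except the standard normal $g$. This fixes $\pi_\beta(1)$ and its $b$-rank. Agreement then requires $b^Tx_1$ to fall in one specified gap between the $b$-indices of the other controls. The square of this conditional probability is at most the probability that two conditionally independent copies $V,V'$ of $b^Tx_1$ fall in a common gap. Hence
\[
\PP\{\pi_b(1)=\pi_\beta(1)\}^2\le\E\,(1-|\Phi(V)-\Phi(V')|)^{n-1}.
\]
This tends to zero, because $|\Phi(V)-\Phi(V')|\ge\sin\theta\,|g-g'|\,\phi(|s_1|+|g|+|g'|)$.

\emph{Optimal rule, (b).} In one arm put $\delta_j=(b-\beta)^Tx_j$. The data matrix has norm $O_P(\sqrt n)$, so $\|\delta\|^2=o_P(1/n)$. Let $j^*$ be the unit whose $\beta$-rank equals the $b$-rank of $j$. Sorting is nonexpansive in the Euclidean norm, so $\sum_j(s_j-s_{j^*})^2\le4\|\delta\|^2$. The expected fraction of units with a neighbor within index distance $\varepsilon/n$ is at most $\varepsilon$. Among the other units, at most $4n^2\|\delta\|^2/\varepsilon^2=o_P(n)$ change rank. Let $\varepsilon\downarrow0$, and note that a pair survives if both members keep their ranks.

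\emph{Greedy rule, (a).} Fix $L$. By Lemma \ref{lem:tail}, outside an event of probability $CL^{-1/2}$, agreement requires a treated unit $y$ with $|\beta^T(x_1-y)|\le L/n$ and $|b^T(x_1-y)|\le L/n$. The expected number of such units is at most $CL^2/(n\sin\theta)\to0$. Let $L\to\infty$.

\emph{Greedy rule, (b).} Center the indices at control 1 and multiply them by $n$. Given $s_1$, the $\beta$-indices of the other units converge locally to two independent Poisson processes of intensity $\phi(s_1)$. Fix a bounded window and $\varepsilon>0$. Since $n\theta\to0$, the expected number of units that lie in the window under one index and move by more than $\varepsilon$ under the other tends to zero. The two configurations thus converge jointly to the same limit.

Gaps longer than $L$ cut this limit into finite clusters. The greedy pairs of length at most $L$ in a cluster are determined by finitely many comparisons of distances with each other and with $L$, and these comparisons are almost surely strict. So the limiting probability of disagreement at control 1 is at most $CL^{-1/2}$, by Lemma \ref{lem:tail}. Let $L\to\infty$.
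\end{proof}

The next bound is a one-sided multinomial version of a classical entropy expansion \citep[see][]{ALY}.

\begin{lemma}\label{lem:ent}
Let $K$ be multinomial with $k\ge0$ trials and probabilities $\alpha_0,\dots,\alpha_\ell$, and let $v_j=1+k\alpha_j$. Then
\[
H(K)\ge\sum_{j=0}^\ell\Big\{\frac12\log(2\pi v_j)+\frac{1-\alpha_j}2-\frac C{v_j}\Big\}-\frac12\log\{2\pi(k+1)\}.
\]
\end{lemma}

\begin{proof}
With $\mu_j=k\alpha_j$ and $0\log0=0$,
\[
H(K)=(k\log k-k-\log k!)+\sum_j(\E\log K_j!-\mu_j\log\mu_j+\mu_j).
\]
The first bracket is at least $-\frac12\log\{2\pi(k+1)\}$ by Stirling's formula. If $\mu_j\le1$, the $j$th summand is nonnegative, which suffices for large $C$.

Suppose $\mu_j>1$. The function $\psi(z)=\log\Gamma(z+1)$ has positive fourth derivative, so it dominates its cubic Taylor polynomial at $\mu_j$. We have $\psi''(\mu_j)\ge1/v_j$, $|\psi'''(\mu_j)|\le\mu_j^{-2}$ and $|\E(K_j-\mu_j)^3|\le\mu_j$. Hence $\E\log K_j!\ge\psi(\mu_j)+(1-\alpha_j)/2-C/v_j$. Conclude with $\psi(\mu)\ge\mu\log\mu-\mu+\frac12\log(2\pi\mu)$.
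\end{proof}

\begin{lemma}[Local information]\label{lem:info}
Let $Q\ge2$ with $Q^2\le n/2$. Let $\beta$ be random on a finite set of unit vectors within distance $Q^2/n$ of a fixed unit vector $\beta_0$. The training data $\mathcal D$ satisfy $I(\beta;\mathcal D)\le C(Q)\ell_e$ under the optimal rule, and $I(\beta;\mathcal D)\le C(Q)\ell$ under the greedy rule.
\end{lemma}

\begin{proof}
\emph{Optimal rule, step 1: reduction to one arm.} Reveal the ranks $r=(r_1,\dots,r_\ell)$ of the labeled pairs in the full pool. They are independent of $\beta$. Given $(\beta,r)$, the observations from the two arms are independent and identically distributed. Let $X$ be the list of observed controls, which is independent of $\beta$ by (F1). Then
\[
I(\beta;\mathcal D)\le2I(\beta;X\mid r)=2I(\beta;X,r)=2I(\beta;r\mid X).
\]
The vector $r$ is equivalent to $(\sigma,N)$. Here $\sigma$ is the order of the labeled controls under $\beta$, and $N=(N_0,\dots,N_\ell)$ counts the other controls, observed or lost, in the gaps between them. Since $\sigma$ is a function of $(X,\beta)$,
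\begin{equation}\label{eq:chain}
I(\beta;r\mid X)=H(\sigma\mid X)+H(N\mid X,\sigma)-H(N\mid X,\beta).
\end{equation}

\emph{Step 2: the order.} Given $\beta_0^T(x_1-x_2)/\sqrt2=z$, the sign of $\beta^T(x_1-x_2)$ differs from that of $z$ with probability at most $\Phi(-n|z|/(2Q^2))$. The binary entropy of this probability has mean at most $CQ^2/n$. Summing over all comparisons of two labeled controls gives $H(\sigma\mid X)\le CQ^2\ell^2/n\le C(Q)\ell_e$, because $n\ge\kappa\ell$.

\emph{Step 3: the counts.} Renumber the labeled controls in the order $\sigma$. For a unit vector $b$, let $u_i(b)=\Phi(b^Tx_i)$, and let $o_i(b)$ count the observed unpaired controls below $x_i$ in the $b$-index. Set $u_0=o_0=0$, $u_{\ell+1}=1$ and $o_{\ell+1}=n-\ell-k$. Define
\[
\alpha_j=u_{j+1}-u_j,\qquad c_j=o_{j+1}-o_j+k\alpha_j,\qquad v_j=1+k|\alpha_j| .
\]
Plain symbols denote values at $\beta$. A superscript $0$ denotes values at $\beta_0$, which are functions of $(X,\sigma)$. Note that $\sum_jc_j^0=n-\ell$ and $\sum_jv^0_j\ge k+1$. Given $(X,\beta)$, the vector $N$ is a shifted multinomial with means $c_j$, so Lemma \ref{lem:ent} bounds $H(N\mid X,\beta)$ from below.

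For an upper bound on $H(N\mid X,\sigma)$, put $\tilde N_j=N_j+U_{j+1}-U_j$, where $U_1,\dots,U_\ell$ are independent uniforms on $[-\frac12,\frac12]$ and $U_0=U_{\ell+1}=0$. This adds uniform noise to the partial sums of $N$. So the entropy of $N$ equals the differential entropy of $(\tilde N_0,\dots,\tilde N_{\ell-1})$. Bound the latter by the cross-entropy against the density
\[
\Big(2\pi\sum_jv_j^0\Big)^{1/2}\prod_{j=0}^\ell(2\pi v_j^0)^{-1/2}\exp\Big\{-\frac{(z_j-c_j^0)^2}{2v_j^0}\Big\},\qquad z_\ell=n-\ell-\sum_{j<\ell}z_j,
\]
which is that of independent normals conditioned on their sum. This gives
\[
H(N\mid X,\sigma)\le\E\sum_j\Big\{\frac12\log(2\pi v_j^0)+\frac{(1-\alpha_j)v_j+(c_j-c_j^0)^2+1}{2v_j^0}\Big\}-\frac12\log\{2\pi(k+1)\}.
\]
Let $D_i=|o_i-o_i^0|+k|u_i-u_i^0|$. Both $|c_j-c_j^0|$ and $|v_j-v_j^0|$ are at most $D_j+D_{j+1}$. Also $\log(v_j^0/v_j)\le|v_j-v_j^0|/v_j$ and $1/v_j^0\le(1+|v_j-v_j^0|)/v_j$. Subtracting the bound of Lemma \ref{lem:ent} yields
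\begin{equation}\label{eq:diff}
H(N\mid X,\sigma)-H(N\mid X,\beta)\le C\,\E\sum_j\frac{(1+D_j+D_{j+1})^3}{v_j}.
\end{equation}

\emph{Step 4: the expectation.} Condition on $\beta$ and $s_1,\dots,s_\ell$, which fixes $\sigma$ and the $v_j$. If $\beta=\beta_0$, all $D_i$ vanish. Otherwise let $g_i$ be the coordinate of $x_i$ along $\beta_0-\beta$. It is conditionally normal, with variance at most one and mean at most $Q^2|s_i|/n$ in absolute value.

By \eqref{eq:bis}, an independent control lies on different sides of $x_i$ under $\beta$ and $\beta_0$ with probability $q_i\le Q^2(1+|g_i|)/n$. Given $x_i$, the variable $D_i$ is dominated by $\mathrm{Bin}(n,q_i)+nq_i$. Its third moment, given $\beta$ and the labeled indices, is therefore at most $C(Q)(1+|s_i|^3/n^3)$. So \eqref{eq:diff} is at most $C(Q)\{\E\sum_jv_j^{-1}+\ell/n^3\}$. The $\alpha_j$ are uniform spacings, with density at most $\ell$, whence
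\[
\E\sum_j\frac1{v_j}\le(\ell+1)\Big\{\ell\int_0^{1/\ell}\frac{du}{1+ku}+\frac1\kappa\Big\}\le C\ell_e .
\]
Together with \eqref{eq:chain} and step 2, this proves the first claim.

\emph{Greedy rule.} Reveal the whole pool and which controls are labeled. This information is independent of $\beta$. Describe the partner of a labeled control $x$ by its position $J$ when the treated units are ordered by $|\beta_0^T(x-y)|$. Then $I(\beta;\mathcal D)\le\ell H(J)$.

Let $1\le j\le n$. If $J>j$, then either $|\beta_0^Td_1|>\sqrt j/n$, or more than $j$ treated units lie within that distance of $x$ in the $\beta_0$-index. The first event has probability at most $C(Q)j^{-1/4}$, by Lemma \ref{lem:tail} and (F2). The second has probability at most $j^{-1/2}$, by Markov's inequality. Hence $H(J)\le1+2\E\log J\le C(Q)$.
\end{proof}

\begin{lemma}[Pilot]\label{lem:pilot}
Let $\ell/p\to\infty$. Then $\dist(b_0,\beta)=O_P(\sqrt{p\log n/(n\ell)})$ under the optimal rule, and $\dist(b_0,\beta)=o_P(1)$ under the greedy rule.
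\end{lemma}

\begin{proof}
Let $e=(e_i)_{i\in I_1}$, and let $U$ have rows $(\Pi d_i)^T$, $i\in I_1$. The expected squared 2-Wasserstein distance between a standard normal sample of size $n$ and its law is $O(\log\log n/n)$ \citep[Corollary 6.14]{BL}. So $\E e_1^2\le C\log n/n$ under the optimal rule. Under the greedy rule $\E e_1^2\to0$, by Lemma \ref{lem:tail} and bounded fourth moments. In both cases the smallest eigenvalue $\nu$ satisfies $\nu\le\|e\|^2=o_P(\ell)$.

By (F2), $\|U^Te\|=O_P(\sqrt p\,\|e\|)$ and $U^TU\succeq(\ell/2)\Pi$ w.h.p. The eigenvalue equation gives $(U^TU-\nu\Pi)b_0=-(\beta^Tb_0)U^Te$. Hence $\|\Pi b_0\|=O_P(\sqrt p\,\|e\|/\ell)$.
\end{proof}

Negating $b_0$ negates every later iterate of RCM, and also the solution of \eqref{eq:greedy}. We may therefore assume $\beta^Tb_0\ge0$.

The next three lemmas concern the optimal rule under the assumptions
\begin{equation}\label{eq:regime}
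\ell_e/p\to\infty,\qquad p\le n^{1/4},\qquad\ell\le n^{2/3}.
\end{equation}
Then $M\to\infty$ and $\ell\to\infty$. From $\kappa\ell\le n$ and $\ell_e\ge1$ we obtain, for large $n$,
\begin{equation}\label{eq:sizes}
\kappa\le\ell^2,\qquad\kappa^2\le n\log(1+n),\qquad\tau\le n^{-3/4}\log n .
\end{equation}
Write $\xi=Y(\beta)$, $Z=W\Pi$ and $w=W\beta$.

\begin{lemma}[Contrasts]\label{lem:con}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] For every contrast $(i,i')$ we have $|e_i|,|e_{i'}|\le C\sqrt{\log n/n}$, and $s_i,t_i,s_{i'},t_{i'}$ lie within $C(1/\ell+\sqrt{\log n/n})$ of $\hat m_i$.
\item[(b)] $A\ge c\ell_e$.
\item[(c)] $\sum_ja_j\xi_j^2\le M^3A/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_i=(s_i+t_i)/2$. The pilot is independent of $\Pi(x_i+y_i)$, $i\in I_2$. By Lemma \ref{lem:pilot} and the bound $p\ell\le n^{11/12}$,
\begin{equation}\label{eq:mid}
\max_{i\in I_2}|\hat m_i-m_i|=O_P(n^{-1/24}\ell^{-1}\log n)=o_P(\kappa^{-\gamma}/\ell).
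\end{equation}
Let $F^c$ and $F^t$ be the empirical laws of the $n$ indices in the two arms of the full pool. By DKW and Chernoff bounds, w.h.p. each of them satisfies
\[
\sup|F-\Phi|\le\sqrt{\frac{\log n}n},\qquad
\frac{\Phi(J)}2-\frac{C\log n}n\le F(J)\le2\Phi(J)+\frac{C\log n}n
\]
for all intervals $J$.

(a) Since $F^c(s_i)=F^t(t_i)$, we have $|\Phi(s_i)-\Phi(t_i)|\le2\sqrt{\log n/n}$. This gives $|e_i|\le C\sqrt{\log n/n}$ whenever $|m_i|\le2$ or $|s_i|\le2$. Now use \eqref{eq:mid}.

(b) Two pairs enclose equally many units of each arm. So for $s_i,s_{i'}\in[-\frac12,\frac12]$ we have $|t_i-t_{i'}|\le C|s_i-s_{i'}|+C\log n/n$, and by \eqref{eq:mid},
\[
|\hat m_i-\hat m_{i'}|\le C|s_i-s_{i'}|+o_P(\kappa^{-\gamma}/\ell).
\]
Divide $[-\frac12,\frac12]$ into $C_1\ell$ equal cells, for a large fixed integer $C_1$. W.h.p., any two labels in $I_2$ whose control indices share a cell are joined by an edge of weight at least $c\,a(|s_i-s_{i'}|)$. Thus $A\ge cA'$, where $A'$ is the sum over cells of the largest $a(|s_i-s_{i'}|)$ in the cell. A cell with fewer than two points contributes zero.

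The $s_i$ are independent standard normals. Each cell holds exactly two of them with probability at least $c$, so
\[
\E A'\ge\frac{c\ell}\kappa\int_0^1\frac{(1-u)\,du}{\max(\kappa^{-\gamma},u)}\ge c\ell_e .
\]
Changing one $s_i$ changes $A'$ by at most $2\kappa^{\gamma-1}$. By the Efron--Stein inequality and \eqref{eq:sizes}, $\mathrm{Var}(A')/\ell_e^2\le C\kappa^{2\gamma}/\ell\to0$. This proves (b).

(c) Put $G^c_i=\hat F^c_\beta(x_i)-F^c(s_i)$, and define $G_i^t$ likewise. Then $R_i(\beta)=G_i^c-G_i^t$. Let $J$ be the interval between $s_i$ and $s_{i'}$, and let $\Delta$ be its length. Given $s_i$ and $s_{i'}$, the variable $n(G^c_i-G^c_{i'})$ is a sum of independent bounded terms by (F1), and its mean is $O(1+n\tau^2)=O(1)$. The smoothed indicator of $J$ differs from $1_J$ only on a set of length at most $2\tau$.

Suppose the reference list consists of the unpaired units. Each of them contributes variance at most $C\tau+C(\kappa\ell/n)^2\Delta$, and each of the other $\kappa\ell$ pool units contributes at most $\Delta$. If instead the list comes from the task set, then $\kappa\ell>n/2$ and the total variance is at most $Cn(\Delta+\tau)$. In both cases
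\[
n^2\,\E\{(G^c_i-G^c_{i'})^2\mid s_i,s_{i'}\}\le C(\kappa\ell\Delta+n\tau)\le CM^2/a(\Delta).
\]

The differences $s_i-s_{i'}$ and $t_i-t_{i'}$ have the same sign, so $\Delta\le2|m_i-m_{i'}|$. By \eqref{eq:mid}, w.h.p. every contrast has $\Delta\le3/\ell$ and $a_j\le3a(\Delta)$. The control part of $\sum_ja_j\xi_j^2$ is then at most
\[
C\sum_{i<i':\ |s_i-s_{i'}|\le3/\ell}a(|s_i-s_{i'}|)^2\,(G^c_i-G^c_{i'})^2 .
\]
This sum involves one arm only. Its mean is at most $CM^2n^{-2}\ell^2\int_0^{3/\ell}a(\Delta)\,d\Delta\le CM^2\ell_e/n^2$. The treated part is bounded in the same way. Markov's inequality and (b) give (c).
\end{proof}

\begin{lemma}[Design]\label{lem:des}
Let $S=\{j:|\xi_j|>M^2/(2n)\}$, and let $Z_S$ consist of the rows of $Z$ in $S$. Then
\[
\|Z^TZ/A-\Pi\|=o_P(1),\qquad\|Z_S\|=o_P(\sqrt A),\qquad\sup_{\|h\|\le1}\big\|(|Zh|-M^3/2)_+\big\|=o_P(\sqrt A),
\]
where the absolute value and positive part act coordinatewise. Moreover, w.h.p., $\|Z^TT_\lambda\xi\|\le A\rho/M$ at every scale $\rho$ of the algorithm.
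\end{lemma}

\begin{proof}
Condition on all indices, the pairs in $I_1$, the reference lists, and the sums $x_i+y_i$ for $i\in I_2$. This fixes the contrasts, their weights and $\xi$, and we may assume the conclusions of Lemma \ref{lem:con}. In particular $A\ge cM^8p$. The sum and difference of two independent $N(0,\Pi)$ vectors are independent. So the rows of $Z$ are conditionally independent $N(0,a_j\Pi)$, with $a_j\le1$.

For a unit vector $h\perp\beta$ and $0<\varepsilon<1$, Bernstein's inequality gives $\PP(|\|Zh\|^2-A|>\varepsilon A)\le2e^{-c\varepsilon^2A}$. A $1/4$-net of size $9^p$ proves the first claim.

Lemma \ref{lem:con}(c) gives $\sum_{j\in S}a_j\le4A/M$. By Chevet's inequality, $\E\|Z_S\|\le2\sqrt{A/M}+\sqrt p$. This proves the second claim.

For fixed $h$, the norm in the third claim has second moment at most $CA/M^6$, since $(|z|-L)_+^2\le z^4/L^2$. It is 1-Lipschitz in the underlying standard normals and $\|Z\|$-Lipschitz in $h$. Gaussian concentration on a $1/M$-net bounds the supremum by $C\sqrt A/M+C\sqrt{p\log M}$ w.h.p.

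Finally, $\E\|Z^TT_\lambda\xi\|^2\le p\sum_ja_j\xi_j^2\le pM^3A/n^2$. The last claim therefore fails at scale $\rho$ with probability at most $pM^5/(An^2\rho^2)$. These probabilities sum to at most $CpM^7/A\to0$.
\end{proof}

Let $\mathcal N_\rho$ be the set of unit vectors within distance $\rho$ of $\beta$ that have the form $z/\|z\|$, where $z\in(\rho/(2\sqrt p))\mathbb Z^p$ and $\|z-\beta\|\le\rho$. Comparing volumes gives $|\mathcal N_\rho|\le C_0^p$ for an absolute constant $C_0$.

\begin{lemma}[Linearization]\label{lem:lin}
Put $\zeta(b)=Y(b)-\xi-Zb$. Uniformly over the scales $\rho$ and over $b\in\mathcal N_\rho$,
\[
\sum_j\min\{\zeta_j(b)^2,\ 4\lambda^2\}=o_P(A\rho^2).
\]
\end{lemma}

\begin{proof}
For fixed $x$ we have $\E\hat F^c_b(x)=\Phi_\tau(b^Tx)$, where $\Phi_\tau$ is $\Phi$ convolved with the uniform law on $[-\tau/2,\tau/2]$. Write
\[
\hat F^c_b(x)-\hat F^c_\beta(x)=\{\Phi_\tau(b^Tx)-\Phi_\tau(\beta^Tx)\}+E_b(x),
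\]
and decompose the treated arm in the same way.

\emph{Step 1: the smooth part.} W.h.p. every labeled unit has norm at most $C\sqrt{p+\log n}$, so $\rho\|x_i\|\le n^{-1/4}$. For each of the four units $x$ of a contrast, Lemma \ref{lem:con}(a) and the mean value theorem give
\[
\Phi_\tau(b^Tx)-\Phi_\tau(\beta^Tx)=\{\phi(\hat m_i)+O(\ell^{-1}+n^{-1/4})\}\,(b-\beta)^Tx .
\]
The labeled data matrix of each arm has norm at most $C\sqrt\ell$ w.h.p. So the smooth part of $Y(b)-\xi$ equals $W(b-\beta)$, up to a vector whose squared norm is at most
\begin{equation}\label{eq:smooth}
C\kappa^{\gamma-1}(\ell^{-2}+n^{-1/2})\,\ell\rho^2=o(A\rho^2).
\end{equation}
Here we used $A\ge c\ell/\kappa$ and \eqref{eq:sizes}. Also $W(b-\beta)-Zb=(\beta^Tb-1)w$ has norm at most $\rho^2\sqrt A$.

\emph{Step 2: the reference list.} Put $\bar\rho=\max(\rho,\tau)$, and let $\|\cdot\|_*$ be the $L^2$ norm under $N(0,I_p)$. We claim that w.h.p.
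\begin{equation}\label{eq:L2}
\|E_b\|_*^2\le\frac{C\rho^2}{n\bar\rho}\qquad\text{for all scales $\rho$ and all }b\in\mathcal N_\rho .
\end{equation}
Take $f$ as in \eqref{eq:bis} with $F=\Psi(\cdot/\tau)$. Then $n'E_b=\sum_jU_j$, where $U_j=f(\cdot,x'_j)-\E f(\cdot,x'_j)$. Theorem 4 of \citet{Ada}, applied to independent centered vectors in a separable Hilbert space, states that with probability at least $1-4e^{-z}$,
\[
\Big\|\sum_jU_j\Big\|_*\le2\,\E\Big\|\sum_jU_j\Big\|_*+C\varsigma\sqrt z+Cz\,\Big\|\max_j\|U_j\|_*\Big\|_{\psi_1},
\]
where $\varsigma^2=\sup_{\|h\|_*\le1}\sum_j\E\langle h,U_j\rangle^2$ and $\psi_1$ denotes the subexponential norm.

Let $B=\rho/\sqrt{\bar\rho}$. Since $|f|\le\min(1,\rho|g-g'|/\tau)$, \eqref{eq:bis} gives $\|f(\cdot,x')\|_*^2\le CB^2(1+g'^2)$. So the first term is at most $CB\sqrt n$, and the third is at most $CzB\sqrt{\log n}$.

For the second term, fix $(g,g')$. By \eqref{eq:bis} and Schur's test, $f$ is a kernel in $(u,u')$ of operator norm at most $\rho|g-g'|$. By Cauchy--Schwarz in $(g,g')$, the full kernel has operator norm at most $\sqrt2\rho$. Hence $\varsigma\le\rho\sqrt{2n}$.

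Take $z=p\log C_0+\log n$. For large $n$ we have $z\bar\rho\le1$ and $z\sqrt{\log n}\le\sqrt n$, so all three terms are at most $CB\sqrt n$. A union bound over $O(\log n)$ scales and $C_0^p$ points per scale proves \eqref{eq:L2}.

\emph{Step 3: the labeled units.} Condition on a control reference list satisfying \eqref{eq:L2}. By (F1),
\[
V_b=\sum_{i\in I_2}\min\{1,\ \kappa^{\gamma-1}E_b(x_i)^2/\lambda^2\}
\]
is a sum of independent variables in $[0,1]$. Put $q=\ell_e/M^7\ge p$. Since $\sqrt{n\tau}=M\kappa^{1/4}$,
\[
\frac{\E V_b}q\le\frac{CM\kappa^\gamma}{n\bar\rho}\le\frac C{\sqrt{n\bar\rho}} .
\]
Chernoff's bound gives $\PP(V_b\ge q)\le(e\,\E V_b/q)^q\le(C/\sqrt{n\bar\rho})^p$. The probability that $V_b\ge q$ at some scale and some grid point is thus at most
\[
\sum_\rho\Big(\frac{CC_0}{\sqrt{n\bar\rho}}\Big)^p\le\frac{C\log(n\tau)}{\sqrt{n\tau}}\to0 .
\]
Here the scales above $\tau$ form a geometric series, and there are $O(\log(n\tau))$ scales below $\tau$. The same argument applies to the treated arm. The contrasts are disjoint and $a_j\le\kappa^{\gamma-1}$, so the terms $E_b$ contribute at most $C\lambda^2q\le CA\rho^2/M$ to the sum in the lemma.
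\end{proof}

\subsection{Theorems}

We first compare $\ell_e$ with $\ell^*$. At $\ell=\ell^*$ we have $\ell_e\asymp p$. This is immediate for $k\le p$. For $z=k/p>1$ it follows from $\ell^*\asymp p\sqrt{z/\log(2+z)}$ and $\kappa\asymp\sqrt{z\log(2+z)}$. Also $\ell_e/\ell$ is nondecreasing in $\ell$. Hence $\ell/\ell^*\to0$ implies $\ell_e/p\to0$, and $\ell/\ell^*\to\infty$ implies $\ell_e/p\to\infty$.

\begin{proof}[Proof of Theorems \ref{thm:opt}(i) and \ref{thm:gr}(i)]
Let $Q\to\infty$ so slowly that $Q^2/n\to0$ and the relevant bound in Lemma \ref{lem:info} is $o(p)$. Take a maximal $Q/n$-separated set in the ball of radius $Q^2/(2n)$ in $\beta_0^\perp$. Lift it to the sphere by $h\mapsto\sqrt{1-\|h\|^2}\,\beta_0+h$. The resulting set $\mathcal B$ lies within $Q^2/n$ of $\beta_0$ and has at least $(Q/2)^{p-1}$ points. Distinct points of $\mathcal B$ have $\dist\ge Q/(2n)$.

Let $\beta$ be uniform on $\mathcal B$, and let $\beta'$ be a conditionally independent draw from its posterior given $\mathcal D$. By Fano's inequality,
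\[
\PP(\beta'=\beta)\le\frac{o(p)+\log2}{(p-1)\log(Q/2)}\to0 .
\]
The task set $\mathcal T$ is independent of $(\beta,\beta',\mathcal D)$. By exchangeability of the task controls and Cauchy--Schwarz, every procedure satisfies
\[
\E\,\Acc_\beta\le\E\max_j\PP\{\pi_\beta(1)=j\mid\mathcal D,\mathcal T\}\le\PP\{\pi_\beta(1)=\pi_{\beta'}(1)\}^{1/2}.
\]
The right side tends to zero by Lemma \ref{lem:scale}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(ii)]
If step 1 discards pairs, the new value of $\ell_e$ is at least $\ell^2\log2/n\ge cn^{1/3}$. So \eqref{eq:regime} holds in all cases. Work on an event of probability tending to one on which the bounds of Lemmas \ref{lem:pilot}--\ref{lem:lin} hold, with deterministic $o(1)$ factors that do not depend on the scale.

We show by induction that $\|b-\beta\|\le\rho/2$ on entering scale $\rho$. At the first scale this follows from Lemma \ref{lem:pilot}. Rounding moves $b$ by at most $\rho/4$, and normalizing moves it by at most another $\rho/4$. Hence $b\in\mathcal N_\rho$ after step 3(a).

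Write $T_\lambda Y(b)=T_\lambda\xi+Zb+\eta$. Clipping is monotone and 1-Lipschitz, and $|\xi_j|\le\lambda/2$ for $j\notin S$. Therefore
\[
|\eta_j|\le\min\{|\zeta_j(b)|,2\lambda\}+|(Zb)_j|\,1\{j\in S\}+\big(|(Zb)_j|-\lambda/2\big)_+ .
\]
Since $Zb=Z\Pi b$ and $\|\Pi b\|\le\rho$, Lemmas \ref{lem:des} and \ref{lem:lin} give $\|\eta\|=o(\rho\sqrt A)$. The update $b^+=b-A^{-1}W^TT_\lambda Y(b)$ satisfies
\[
\Pi b^+=(\Pi-Z^TZ/A)\,\Pi b-Z^TT_\lambda\xi/A-Z^T\eta/A .
\]
Each term has norm $o(\rho)$ by Lemma \ref{lem:des}. In the direction of $\beta$, Lemma \ref{lem:con}(a,b) and \eqref{eq:sizes} give
\begin{equation}\label{eq:radial}
|\beta^T(b^+-b)|\le\frac{\ell\lambda\max_j|w_j|}A\le C\kappa M^3\rho\sqrt{\frac{\log n}n}\le\rho\log^2n=o(1).
\end{equation}
Thus $\beta^Tb^+=1+o(1)$, and the normalized update is within $o(\rho)\le\rho/4$ of $\beta$. This completes the induction.

The last scale is less than $2/(Mn)$, so $\|\hat\beta-\beta\|\le1/(Mn)$ w.h.p. Apply the data-dependent form of Lemma \ref{lem:scale}(b) to the task set and to the training pool.
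\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Shifting an arm does not change its ranks, and a common invertible linear map only reparametrizes $\beta$. So work in coordinates in which both true laws are $N(0,I_p)$. The estimates are independent of all other data used by RCM in steps 1--3, and we condition on them. In these coordinates $\|\hat\Sigma-I_p\|$, $\|\hat\mu_c\|$ and $\|\hat\mu_t\|$ are $O_P(\sqrt{p/n})=o_P(n^{-1/3})$. Also $\mu=\hat\mu_c-\hat\mu_t$ satisfies $\beta^T\mu=O_P(n^{-1/2})$. The preceding proof changes in four places.

\emph{Pilot.} The arrays $e$ and $U$ become $\tilde e=e-(\beta^T\mu)\mathbf1$ and $\tilde U=U-\mathbf1(\Pi\mu)^T$. We still have $\|\tilde e\|^2=O_P(\ell\log n/n)=o_P(1)$, $\|\tilde U^T\tilde e\|=O_P(\sqrt p\,\|\tilde e\|)$ and $\tilde U^T\tilde U\succeq(\ell/2)\Pi$ w.h.p. The eigenvalue equation becomes
\[
\tilde U^T\tilde Ub_0=-(\beta^Tb_0)\tilde U^T\tilde e+\nu\Pi\hat\Sigma b_0,\qquad0\le\nu\le2\|\tilde e\|^2 .
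\]
So Lemma \ref{lem:pilot} holds for the direction of $b_0$.

\emph{Contrasts.} The $\hat m_i$ undergo a common affine map, whose slope and intercept differ from $1$ and $0$ by $o_P(n^{-1/3})$. This adds $n^{-1/3}$ to the distance to $\hat m_i$ in Lemma \ref{lem:con}(a), which \eqref{eq:smooth} absorbs. It changes only constants in Lemma \ref{lem:con}(b,c). The shifts cancel in $R_i$ and in $d_i-d_{i'}$.

\emph{Normalization.} An iterate with unit direction $b$ now equals $\chi(b)b$, where $\chi(b)=(b^T\hat\Sigma b)^{-1/2}$. The grids are conditionally deterministic, and distances change by a factor $1+o(1)$. For $\|b-\beta\|=O(\rho)$ we have $\chi(b)/\chi(\beta)=1+o(n^{-1/3}\rho)$. Each smoothed rank therefore equals its value for the fixed bandwidth $\tau/\chi(\beta)$, up to $o(n^{-1/3}\rho)$. This is again absorbed in \eqref{eq:smooth}.

\emph{Update.} The step is multiplied by $\hat\Sigma^{-1}$. By \eqref{eq:radial} the step has norm $O(\rho\log^2n)$, so the change is $o(\rho)$.

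The induction and its conclusion thus remain valid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gr}(ii)]
Condition on all indices and on the pairs in $I_1$. By Lemma \ref{lem:pilot}, $c_0=1/(\beta^Tb_0)$ lies in $[1,2]$ w.h.p. The feasible points of \eqref{eq:greedy} are $b=c_0(1-v^Tb_0/n)\beta+v/n$ with $v\perp\beta$. For such a point,
\[
n\,b^Td_i=z_i+v^Td_i-c_0(v^Tb_0)e_i,\qquad z_i=nc_0e_i .
\]
Fix $\varepsilon>0$. The loss $\varrho(z)=\sqrt{1+z^2}$ is 1-Lipschitz. So on $\|v\|\le\varepsilon$, the last term changes the objective by at most $2\varepsilon\sum_i|e_i|=o_P(\ell)$.

For $\|v\|=\varepsilon$, the variables $v^Td_i$, $i\in I_2$, are conditionally independent $N(0,2\varepsilon^2)$. By strict convexity, $\E\varrho(z_i+v^Td_i)-\varrho(z_i)$ is nonnegative, and it is at least some $c(\varepsilon,L)>0$ when $|z_i|\le2L$. By Lemma \ref{lem:tail} and Markov's inequality, at least half of the $z_i$ satisfy this bound with probability at least $1-CL^{-1/2}-o(1)$.

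By symmetrization and contraction, $\sum_i\{\varrho(z_i+v^Td_i)-\varrho(z_i)\}$ deviates from its conditional mean by $O_P(\sqrt{p\ell})=o_P(\ell)$, uniformly over $\|v\|\le\varepsilon$. Let $n\to\infty$ and then $L\to\infty$. W.h.p., the objective on the whole sphere $\|v\|=\varepsilon$ exceeds its value at $v=0$. By convexity every minimizer has $\|v\|<\varepsilon$.

Since $\varepsilon$ was arbitrary, the normalized solution is within $o_P(1/n)$ of $\beta$. It is independent of the task set, so Lemma \ref{lem:scale}(b) completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak(2008)]{Ada} Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electronic Journal of Probability} 13, 1000--1034.

\bibitem[Adell et al.(2010)]{ALY} Adell, J. A., Lekuona, A. and Yu, Y. (2010). Sharp bounds on the entropy of the Poisson law and related quantities. \emph{IEEE Transactions on Information Theory} 56, 2299--2306.

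\bibitem[Andrade et al.(2023)]{APP} Andrade, F., Peyr\'e, G. and Poon, C. (2023). Sparsistency for inverse optimal transport. arXiv:2310.05461.

\bibitem[Becker(1973)]{Becker} Becker, G. S. (1973). A theory of marriage: Part I. \emph{Journal of Political Economy} 81, 813--846.

\bibitem[Ben-David et al.(2008)]{BLP} Ben-David, S., Lu, T. and P\'al, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. \emph{Conference on Learning Theory}.

\bibitem[Bobkov and Ledoux(2019)]{BL} Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Memoirs of the American Mathematical Society} 261, no.~1259.

\bibitem[Cover and Thomas(2006)]{CT} Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

\bibitem[Dupuy et al.(2019)]{DGS} Dupuy, A., Galichon, A. and Sun, Y. (2019). Estimating matching affinity matrices under low-rank constraints. \emph{Information and Inference} 8, 677--689.

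\bibitem[Fox(2018)]{Fox} Fox, J. T. (2018). Estimating matching games with transfers. \emph{Quantitative Economics} 9, 1--38.

\bibitem[G\"opfert et al.(2019)]{Gop} G\"opfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? \emph{Conference on Learning Theory}.

\bibitem[Holroyd et al.(2009)]{HPPS} Holroyd, A. E., Pemantle, R., Peres, Y. and Schramm, O. (2009). Poisson matching. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 45, 266--287.

\bibitem[Horowitz(1992)]{Hor} Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.

\bibitem[Huber(1964)]{Hub} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

\bibitem[Liu et al.(2019)]{LBZ} Liu, R., Balsubramani, A. and Zou, J. (2019). Learning transport cost from subset correspondence. arXiv:1909.13203.

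\bibitem[Peyr\'e et al.(2026)]{PPT} Peyr\'e, G., Poon, C. and Tron, O. (2026). Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.

\bibitem[Roschmann et al.(2026)]{Ros26} Roschmann, S., Krzakala, P., Mazelet, S., Bouniot, Q. and Akata, Z. (2026). SOTAlign: Semi-supervised alignment of unimodal vision and language models via optimal transport. arXiv:2602.23353.

\bibitem[Rosenbaum(1989)]{Rosenbaum} Rosenbaum, P. R. (1989). Optimal matching for observational studies. \emph{Journal of the American Statistical Association} 84, 1024--1032.

\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yatchew(1997)]{Yat} Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Economics Letters} 57, 135--143.

\bibitem[Zhang et al.(2024)]{ZSH} Zhang, H., Shi, J. and Huang, J. (2024). Learning covariate importance for matching in policy-relevant observational research. arXiv:2403.12367.

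\end{thebibliography}
\end{document}
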